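# One exponential moment suffices: consistency of delayed nonparametric bandits with randomized allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arya and Yang (2020b) studied two randomized strategies for contextual bandits with delayed rewards, and gave conditions for their strong consistency under histogram and kernel estimation. We give a short, self-contained proof. A single exponential moment shows at once that each neighborhood contains data and that the noise there averages out. No lower bounds on local sample sizes, martingale Bernstein inequality or chaining are needed, and the rate conditions become weaker. The printed statements contain a misprinted exponent and omit a regularity condition that their proofs use. We show by example that both corrections are needed.

## 1 Introduction

In a contextual bandit problem, a decision maker sees a covariate, chooses an arm, and learns the reward of that arm only. Often the reward arrives late, as when a patient's outcome becomes known only after other patients have been treated. An $\epsilon$-greedy strategy can then lower its exploration probability either at every round or only when a reward arrives. The main theorem of Arya and Yang (2020b, Theorem 2) says that, under suitable rate conditions, both choices make the histogram estimator uniformly consistent and the total reward asymptotically optimal. Their Theorem 3 treats kernel regression.

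Both estimators are ratios with a random, adaptively generated denominator. The existing proofs bound the numerator and the denominator separately. We use instead the observation that, for weights $W_j\ge0$ and errors $\epsilon_j$, the two strict inequalities
$$\sum_j W_j(\epsilon_j-\delta)<0,\qquad \sum_j W_j(-\epsilon_j-\delta)<0$$
already imply that $\sum_jW_j>0$ and that the weighted mean error is less than $\delta$ in absolute value. Each sum has negative drift, and convexity bounds its exponential moment in a few lines. The only probabilistic results we quote are Markov's inequality, the Borel–Cantelli lemma and the strong law of large numbers for i.i.d. variables.

## 2 Setup and related literature

There are $\ell\ge2$ arms with mean reward functions $f_1,\dots,f_\ell$ on $[0,1]^d$, and $f^*=\max_if_i$. In round $j$ a covariate $X_j$ is seen, an arm $I_j$ is pulled, and the reward
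$$Y_j=f_{I_j}(X_j)+\epsilon_j$$
is generated. The covariates are i.i.d., and the errors are independent with mean zero. The strategy randomizes by means of i.i.d. uniform variables $U_j$ on $[0,1]$. These three sequences are independent of one another.

The reward $Y_j$ is revealed at time $t_j=j+d_j$, where the delays $d_j\in[0,\infty]$ are independent. Put $\mathcal A_n=\{j:t_j\le n\}$ and $\tau_n=|\mathcal A_n|\le n$. A strategy is *strongly consistent* if
$$R_n=\frac{\sum_{j=1}^nf_{I_j}(X_j)}{\sum_{j=1}^nf^*(X_j)}\to1\quad\text{almost surely.}$$

Yang and Zhu (2002) introduced randomized allocation with nonparametric estimation in the setting without delays, and Qian and Yang (2016) treated the Nadaraya–Watson estimator. Arya and Yang (2020a,b) extended these arguments to delayed rewards, and we know of no later simplification. Their histogram proof uses three tail bounds in each cell: one for the number of covariates, one for the number of pulls, and one for the sum of errors. The kernel proof combines a uniform lower bound on the denominator with a chaining inequality of Qian and Yang (2016). Lemma 2 below replaces all of these bounds.

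Several ingredients are borrowed. The reduction from allocation to estimation in Theorem 1 is due to Yang and Zhu (2002). Conditioning on the arrival of rewards follows Arya and Yang (2020a,b). Bounding a martingale ratio by clearing its denominator and exponentiating is a classical device of self-normalization; see de la Peña (1999) and Bercu and Touati (2008), the latter with applications to regression. The grid argument in Section 4.2 is standard. Our contribution is to show that this device, combined directly with the exploration probability, gives the whole result.

## 3 The two strategies

The user chooses bandwidths $h_n\in(0,1]$ with $h_n\to0$, and positive probabilities $\pi_n$ decreasing to zero with $(\ell-1)\pi_1<1$. The exploration probability in round $n$ is
$$p_n=\pi_n\ \text{ for strategy }\eta_1,\qquad p_n=\pi_{\tau_n}\ \text{ for strategy }\eta_2.$$
We write $\hat f_{i,n}$ for the estimate of $f_i$ built from the rewards revealed by time $n$.

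### 3.1 Algorithms

**Step 1. Initialize.** Pull the arms cyclically until each has returned a reward. As in Arya and Yang (2020b), this is assumed to happen at a finite time $m_0$. Note that $m_0$ is a function of the delays.

**Step 2. Find the leading arm.** In round $n>m_0$, let $\hat i_n$ maximize $\hat f_{i,n-1}(X_n)$, with ties going to the smallest index.

**Step 3. Randomize.** If $U_n>(\ell-1)p_n$, pull $\hat i_n$. Otherwise use $U_n$ to select one of the other arms, so that each has probability $p_n$.

**Step 4. Update.** Refit the estimates if new rewards have arrived, and return to Step 2.

## 4 Consistency of the two strategies

Assumptions and theorems are numbered as in Arya and Yang (2020b).

**Assumption 1.** For each arm $i$, $\|\hat f_{i,n}-f_i\|_\infty\to0$ almost surely.

**Assumption 2.** The $f_i$ are continuous and nonnegative, and $\mathrm Ef^*(X_1)>0$. We put $A=\max_i\|f^*-f_i\|_\infty$.

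**Assumption 3.** There are positive integers $q(n)\to\infty$ and a constant $a>0$ such that $\mathrm E\tau_n\ge aq(n)$ for large $n$.

Since $\tau_n$ is a sum of independent indicators, $\mathrm Ee^{-\tau_n}\le\exp\{-(1-e^{-1})\mathrm E\tau_n\}$. Markov's inequality then gives
$$P(\tau_n\le \mathrm E\tau_n/2)\le e^{-\mathrm E\tau_n/8}.\tag{1}$$
As $\tau_n$ is nondecreasing, Assumption 3 implies that $\tau_n\to\infty$ almost surely. Hence $p_n\to0$ and $h_{\tau_n}\to0$ almost surely under either strategy.

**Theorem 1.** *Under Assumptions 1–3, both $\eta_1$ and $\eta_2$ are strongly consistent.*

*Proof.* For $j>m_0$, the definition of $\hat i_j$ gives
$$0\le f^*(X_j)-f_{I_j}(X_j)\le2\max_i\|\hat f_{i,j-1}-f_i\|_\infty+A\,\mathbf 1\{U_j\le(\ell-1)p_j\}.$$
Fix $u\in(0,1)$. Almost surely, the right side is at most $u+A\mathbf 1\{U_j\le u\}$ for all large $j$. The strong law, applied to these indicators and to $f^*(X_j)$, yields
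$$0\le\limsup_n(1-R_n)\le\frac{(1+A)u}{\mathrm Ef^*(X_1)}\quad\text{almost surely.}$$
Let $u\to0$ along a sequence. ∎

It remains to verify Assumption 1.

### 4.1 Histogram method

Both estimators are local averages. For a given arm $i$ and time $n$, put $h=h_{\tau_n}$ and
$$\hat f_{i,n}(x)=\frac{\sum_{j\in\mathcal A_n}W_j(x)Y_j}{\sum_{j\in\mathcal A_n}W_j(x)},\qquad W_j(x)=\mathbf 1\{I_j=i\}\,\phi_h(x,X_j).\tag{2}$$
We set $0/0=0$, although the consistency proofs do not depend on this convention. For the histogram, $1/h$ is an integer and $[0,1]^d$ is divided into $h^{-d}$ cubes of side $h$. The weight $\phi_h(x,y)$ is the indicator that $x$ and $y$ lie in the same cube.

**Assumption 4.** The covariates have a density bounded below by some $\underline c>0$ on $[0,1]^d$.

**Assumption 5.** There are $v,c>0$ such that $\mathrm E|\epsilon_j|^m\le\frac{m!}{2}v^2c^{m-2}$ for all $j$ and all integers $m\ge2$.

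**Assumption 6.** The delays are exogenous: $(d_j)_{j\ge1}$ is independent of $(X_j,U_j,\epsilon_j)_{j\ge1}$.

By Assumption 4, the histogram weights have the following properties with $L=1$ and $b=\underline c$. For all $x,y\in[0,1]^d$,
$$0\le\phi_h(x,y)\le1,\qquad \phi_h(x,y)=0\ \text{ if }\|x-y\|_\infty>Lh,\qquad \mathrm E\phi_h(x,X_1)\ge bh^d.\tag{3}$$

To state the rate condition for both strategies at once, put
$$G_n(m)=mh_m^d\pi_n\ \text{ for }\eta_1,\qquad G_n(m)=mh_m^d\pi_m\ \text{ for }\eta_2.$$
The condition will constrain $G_n(q(n))$, whereas the algorithm runs at $G_n(\tau_n)$. Some link between the two is needed, and either of the following will do.

**Condition (R).** At least one of the following holds.

* **(R1)** For some $\kappa>0$ and all large $n$, $G_n(m)\ge\kappa G_n(q(n))$ whenever $\mathrm E\tau_n/2<m\le n$.
* **(R2)** The bandwidths are nonincreasing and $q(n+1)=O(q(n))$.

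Arya and Yang (2020b) use (R1) without listing it. It is the step in their proofs where, on the event $\{\tau_n>\mathrm E\tau_n/2\}$, the exponent $\tau_nh_{\tau_n}^d\pi_{\tau_n}$ is replaced by a constant times $q(n)h_{q(n)}^d\pi_{q(n)}$. Appendix A.2 shows that their Theorems 2 and 3 are false if no such condition is imposed. The alternative (R2) is easier to check. For nonincreasing bandwidths it covers every $q(n)\asymp n^\alpha\log^\beta n$, the class considered in Arya and Yang (2020a).

**Lemma 1.** *Suppose that Assumption 3 and (R) hold, and that $G_n(q(n))/\log n\to\infty$. Then, almost surely,*
$$\tau_n\to\infty\qquad\text{and}\qquad\frac{\tau_nh_{\tau_n}^dp_n}{\log\tau_n}\to\infty.\tag{4}$$

*Proof.* Since $q(n)\ge G_n(q(n))$, the bounds in (1) are summable. So, almost surely, $\tau_n>\mathrm E\tau_n/2\ge aq(n)/2$ for all large $n$. As $\tau_n\le n$, it suffices to show that $G_n(\tau_n)/\log n\to\infty$. Under (R1) this is immediate.

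Under (R2), choose $C\ge2/a$ with $q(k+1)\le Cq(k)$ for all $k$. Let $k$ be the first index with $k\ge n$ and $q(k)\ge\tau_n$. Either $k=n$ or $q(k-1)<\tau_n$, and in both cases $q(k)\le C\tau_n$. Monotonicity of the bandwidths and exploration probabilities gives
$$\frac{G_n(\tau_n)}{\log n}\ge\frac{G_k(q(k))}{C\log k}\to\infty.\qquad∎$$

Now fix a realization of the whole delay sequence for which $m_0<\infty$ and (4) holds. Write $P_*$ and $\mathrm E_*$ for probability and expectation given this realization. Then $\mathcal A_n$, $\tau_n$, $h_{\tau_n}$, $p_n$ and $m_0$ are constants, and by Assumption 6 the law of $(X_j,U_j,\epsilon_j)_{j\ge1}$ is unchanged.

Let $\mathcal F_j=\sigma(X_s,U_s,\epsilon_s:s\le j)$, and choose $j_0\ge m_0$ such that $\ell p_j\le1$ for $j>j_0$. Under both strategies $p_j$ is nonincreasing, so every arm $i$ satisfies
$$P_*(I_j=i\mid\mathcal F_{j-1},X_j)\ge p_j\ge p_n\qquad(j_0<j\le n).\tag{5}$$

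**Definition.** The modulus of continuity of $f$ is $w(h;f)=\sup\{|f(x)-f(y)|:\|x-y\|_\infty\le h\}$. For a fixed arm $i$ and $\delta>0$, the *shifted sums* are
$$S_n^\pm(x)=\sum_{j\in\mathcal A_n}W_j(x)(\pm\epsilon_j-\delta).$$

If both shifted sums are negative at $x$, then $|\sum_jW_j(x)\epsilon_j|<\delta\sum_jW_j(x)$. In particular the denominator in (2) is positive. By the support property in (3), therefore,
$$S_n^+(x)<0\ \text{ and }\ S_n^-(x)<0\quad\Longrightarrow\quad|\hat f_{i,n}(x)-f_i(x)|\le\delta+w(Lh_{\tau_n};f_i).\tag{6}$$

**Lemma 2.** *Suppose that Assumptions 5 and 6 hold and that the weights satisfy (3). There are $\theta,\gamma>0$, depending only on $\delta,v,c$, such that for all $n>j_0$ and all $x$,*
$$\mathrm E_*e^{\theta S_n^\pm(x)}\le\exp\{-\gamma b(\tau_n-j_0)h_{\tau_n}^dp_n\}.$$

*Proof.* Take $\theta=\min\{1/(2c),\,\delta/(2v^2)\}$. Expanding the exponential and using Assumption 5,
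$$\mathrm Ee^{\theta(\pm\epsilon_j-\delta)}\le e^{-\theta\delta}\Big(1+\frac{\theta^2v^2}{2(1-\theta c)}\Big)\le e^{-\theta\delta+\theta^2v^2}\le e^{-\theta\delta/2}=:1-\gamma.$$
By convexity, $e^{Wz}\le1-W+We^z$ for $W\in[0,1]$ and real $z$. The weight $W_j(x)$ is determined by $\mathcal F_{j-1}$, $X_j$ and $U_j$, and $\epsilon_j$ is independent of these. Hence
$$\mathrm E_*\big[e^{\theta W_j(x)(\pm\epsilon_j-\delta)}\mid\mathcal F_{j-1}\big]\le1-\gamma\,\mathrm E_*[W_j(x)\mid\mathcal F_{j-1}].$$
The right side is always at most 1. For $j_0<j\le n$, (3) and (5) show that it is at most $1-\gamma bh_{\tau_n}^dp_n\le\exp(-\gamma bh_{\tau_n}^dp_n)$. At least $\tau_n-j_0$ indices of $\mathcal A_n$ lie in this range. Taking conditional expectations successively, from the largest index in $\mathcal A_n$ down, gives the result. ∎

Combining Lemma 2 with (4), for every fixed $r>0$ and all large $n$ we have
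$$\sup_x\mathrm E_*e^{\theta S_n^\pm(x)}\le\tau_n^{-r}\qquad\text{and}\qquad h_{\tau_n}^{-d}\le\tau_n.\tag{7}$$

**Theorem 2.** *Suppose that Assumptions 2–6 and (R) hold. Consider either*

*a) strategy $\eta_1$, with $\ q(n)\,h_{q(n)}^d\,\pi_n/\log n\to\infty$, or*

*b) strategy $\eta_2$, with $\ q(n)\,h_{q(n)}^d\,\pi_{q(n)}/\log n\to\infty$.*

*Then the histogram estimator satisfies $\|\hat f_{i,n}-f_i\|_\infty\to0$ almost surely for every arm, and the strategy is strongly consistent.*

*Proof.* By Lemma 1, almost every delay sequence satisfies (4). Fix such a sequence, an arm $i$ and $\delta>0$. Each of $S_n^\pm$ is constant on each of the $h_{\tau_n}^{-d}$ cubes. Markov's inequality and (7) with $r=3$ give, for large $n$,
$$P_*\big(S_n^\pm(x)\ge0\text{ for some }x\big)\le\tau_n\cdot\tau_n^{-3}=\tau_n^{-2}.\tag{8}$$

The functions $S_n^\pm$ change only when $\tau_n$ increases. It is therefore enough to consider one $n$ for each value taken by $\tau_n$, and along these $n$ the bounds (8) are summable. By the Borel–Cantelli lemma, $P_*$-almost surely both shifted sums are negative everywhere for all large $n$. Then (6) and the uniform continuity of $f_i$ give $\limsup_n\|\hat f_{i,n}-f_i\|_\infty\le\delta$.

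Let $\delta\to0$ along a sequence and integrate over the delays. This proves Assumption 1, and Theorem 1 applies. ∎

The conditions of Arya and Yang (2020b) have $\pi^2$ where a) and b) have $\pi$, so they are more restrictive. Their theorem prints the bandwidth factor as $h_{q(n)}^2$, while their proof ends with $h_{q(n)}^d$. For $d\le2$ the printed conditions also imply ours. For $d\ge3$ the printed version is false (Appendix A.1).

**Remark.** One may instead refit an arm only when that arm returns a reward. The estimate in use is then $\hat f_{i,n'}$, where $n'\le n$ is the last such update time. Inequality (5) holds however the leading arm is computed from the past, so the proof above still applies to the sequence (2). It also shows that the denominators are eventually positive everywhere while the bandwidth tends to zero. Each arm therefore returns infinitely many rewards, so $n'\to\infty$ and the conclusions are unchanged.

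### 4.2 Kernel regression

Let $K:\mathbb R^d\to[0,\infty)$ satisfy the following.

**Assumption 7.** For some $\lambda<\infty$, $|K(u)-K(u')|\le\lambda\|u-u'\|_\infty$ for all $u,u'$.

**Assumption 8.** There are $0<L_1\le L$, $c_3>0$ and $c_4\ge1$ such that
$$c_3\mathbf 1\{\|u\|_\infty\le L_1\}\le K(u)\le c_4\mathbf 1\{\|u\|_\infty\le L\}.$$

The Nadaraya–Watson estimator is (2) with $\phi_h(x,y)=K((x-y)/h)/c_4$.

**Theorem 3.** *Under Assumptions 2–8 and (R), in either case a) or b), the conclusions of Theorem 2 hold for the Nadaraya–Watson estimator.*

*Proof.* The points of $[0,1]^d$ within sup-distance $L_1h$ of $x$ have volume at least $\min(L_1,1)^dh^d$. Thus (3) holds with $b=\underline c\,c_3\min(L_1,1)^d/c_4$, and (6) and (7) are available. Only (8) needs a replacement.

Write $\tau=\tau_n$, with $n$ large. The functions $S_n^\pm$ are Lipschitz with constant
$$\Lambda=\frac{\lambda}{h_\tau}\sum_{j\in\mathcal A_n}(|\epsilon_j|+\delta).$$
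Since $\mathrm E|\epsilon_j|\le v$ and $h_\tau^{-1}\le\tau$, we have $\mathrm E_*\Lambda\le\lambda(v+\delta)\tau^2$.

Divide $[0,1]^d$ into $\tau^{4d}$ cubes of side $\tau^{-4}$. If $S_n^\pm(x)\ge0$ and $\Lambda\le\tau^4$, then $S_n^\pm\ge-1$ at the center of the cube containing $x$. Markov's inequality and (7) with $r=4d+2$ give
$$P_*\big(S_n^\pm(x)\ge0\text{ for some }x\big)\le\frac{\mathrm E_*\Lambda}{\tau^4}+\tau^{4d}e^\theta\tau^{-4d-2}\le\frac{\lambda(v+\delta)+e^\theta}{\tau^2}.$$
The rest of the proof of Theorem 2 applies unchanged. ∎

Theorem 3 of Arya and Yang (2020b) requires the factor $h^{2d}\pi^4$ in place of $h^d\pi$, so its rate conditions imply those used here.

### 4.3 Strategy $\eta_1$ versus strategy $\eta_2$

Condition (R) and the rate conditions a) and b) were used only to obtain (4). For $\eta_2$, (4) already follows from $\tau_n\to\infty$ and
$$mh_m^d\pi_m/\log m\to\infty\quad\text{as }m\to\infty.\tag{9}$$
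Under the remaining assumptions, (9) therefore makes $\eta_2$ strongly consistent with either estimator, however slowly the rewards arrive and without (R). No choice of sequences gives $\eta_1$ this property.

**Illustration.** Take two arms, uniform covariates and zero errors. Let $f_1=1$ and $f_2(x)=\max(0,4x_1-2)$. Given $\{\pi_n\}$, choose an infinite set $J\subset\{3,4,\dots\}$ with $\sum_{j\in J}\pi_j<1$. Let $d_j=0$ for $j\in\{1,2\}\cup J$, and $d_j=\infty$ otherwise.

With positive probability, $Y_2=0$ and $U_j>\pi_j$ for every $j\in J$. On this event, by induction, strategy $\eta_1$ keeps $\hat f_{2,n}\equiv0$ and arm 1 always leads. Exploration rounds have density zero almost surely, as in the proof of Theorem 1. So on this event $R_n\to1/\mathrm Ef^*(X_1)=8/9$.

## 5 Conclusion

Given the delays, the estimation argument uses one property of the strategies: after an initial period, each arm had probability at least $p_n$ in every round up to $n$. This gives the shifted sums a negative drift of order at least $\tau_nh_{\tau_n}^dp_n$, and a union bound over polynomially many points gives uniform consistency. The same calculation covers both strategies and both estimators. It does not address their finite-sample comparison, for which we refer to the simulations of Arya and Yang (2020b).

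## A Appendix

The following examples justify the two corrections to the printed statements. They are not used in the proofs above.

In both examples there are no delays, so that $\tau_n=n$ and $\eta_1=\eta_2$. The covariates are uniform, all $f_i\equiv1$, the errors are $\pm1$ with equal probability, and $\pi_n=1/(\ell\log(n+2))$.

With probability at least $1-(n-1)(2Lh_n)^d$, no earlier covariate lies within sup-distance $Lh_n$ of $X_n$. In that case $\hat f_{I_n,n}(X_n)=Y_n$ for either estimator, and the estimation error at $X_n$ has absolute value 1. Uniform consistency therefore fails, even in probability, whenever
$$\liminf_n\,(n-1)h_n^d=0.\tag{10}$$

### A.1 The exponent of the bandwidth

Let $d\ge3$, $q(n)=n$ and $h_n=1/\lceil n^{2/5}\rceil$. Then (R) holds and $nh_n^2\pi_n^2/\log n\to\infty$. However, $nh_n^d\le n^{-1/5}$, so (10) holds. The exponent $d$ thus cannot be replaced by 2.

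### A.2 Condition (R) cannot be omitted

Let $d\ge1$, $n_1=2$ and $n_{k+1}=n_k^{8d}$. Set $q(1)=h_1=h_2=1$, and
$$q(n)=n_k\quad(n_k\le n<n_{k+1}),\qquad h_m=n_k^{-2}\quad(n_k<m\le n_{k+1}).$$
Then $q(n)\le n$ and $q(n)\to\infty$, so Assumption 3 holds. The bandwidths are reciprocals of integers and decrease to zero.

For $k\ge2$ and $n_k\le n<n_{k+1}$, we have $h_{q(n)}=n_k^{-1/(4d)}$, and hence
$$q(n)h_{q(n)}^{2d}=n_k^{1/2}\ge n^{1/(16d)}.$$
Every rate condition in Theorems 2 and 3 of Arya and Yang (2020b) is therefore satisfied, as are a) and b) above. But at $n=n_k+1$ we have $(n-1)h_n^d=n_k^{1-2d}\to0$. So (10) holds, and neither estimator is uniformly consistent.
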